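# Structure identification for varying coefficient Cox models without smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a time-varying effect must be before it can be told apart from a constant one in a Cox model with $p$ covariates. We assume bounded covariates, an $\ell_1$-bounded coefficient vector, a baseline hazard bounded above and below, and $p\ge n^{c}$ with $\log p=n^{o(1)}$. Suppose that a covariate is not nearly two-valued given the others, in a sense measured by a number $\eta$. Then its coefficient can be classified at the minimax threshold $\{\log p/(n\eta)\}^{1/4}$, even if all the coefficient functions are merely measurable. For binary covariates this is impossible. Under a conditional variance condition we also determine the threshold for every Hölder smoothness. For fixed $\eta>0$, time-independent covariates and no early censoring, the fourth-root threshold is attained from survival status at one time, without any event times. Our procedure runs in quasi-polynomial time, and its exponent has the optimal order if sparse noisy parities are hard. Hölder continuity in the $\ell_1$ norm and a well-conditioned sub-Gaussian design give polynomial time.

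## 1. Introduction

In the model of Cox [7], the effect of a covariate on the hazard does not change with time. When this is doubtful, one lets the coefficients vary and tries to find out which are zero, which are constant, and which are neither. The last distinction is called structure identification.

We observe $n$ independent copies of $(N,Y,X)$ on $[0,1]$. Here $N(t)$ indicates an observed failure by time $t$, $Y(t)$ is the predictable at-risk indicator, and $X(t)\in\mathbb R^p$ is a predictable covariate, observed while $Y(t)=1$. The model states that
$$
M(t)=N(t)-\int_0^tY(u)\exp\{X(u)^Tg(u)\}\lambda_0(u)\,du \tag{1}
$$
is a martingale, where $g=(g_1,\dots,g_p)^T$ and $\lambda_0$ are unknown. Censoring may depend on the covariates.

For fixed $p$, constancy is usually tested with residuals or sieves; see Grambsch and Therneau [9] and Murphy [20]. For large $p$ and constant coefficients, Huang et al. [13] obtained oracle inequalities, and Fang et al. [8] and Yu et al. [25] developed inference. Bradic and Song [3] treated additive effects, and Yan and Huang [24] proposed a penalized method for structure identification.

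Our starting point is Honda and Yabe [12]. They split each $g_j$ orthogonally into a constant part and a non-constant part $g_{nj}$, and applied a group Lasso to spline coefficients. With twice differentiable coefficients, few relevant covariates, an eigenvalue condition and polynomially growing $p$, their method identifies effects larger than $n^{-2/5}(\log n)^{1/2}$.

Spline and sieve methods detect variation by following $g_j$ through time, so they need smoothness. This appears unavoidable, because a signal in white noise cannot be detected uniformly without regularity [15]. We show that it is avoidable in model (1). Under the boundedness and design conditions of Section 2, the minimax threshold for $\|g_{nj}\|$ at Hölder smoothness $\alpha\ge0$ is
$$
\rho_n=\min\left\{\Big(\frac{\log p}{n\eta}\Big)^{1/4},\ \Big(\frac{\sqrt{\log p}}{n}\Big)^{2\alpha/(4\alpha+1)}\right\}. \tag{2}
$$
The case $\alpha=0$ imposes only measurability. The number $\eta$ measures how far $X_j$ is from being two-valued given the other covariates.

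The reason is easiest to see for time-independent covariates. The cumulative hazard
$$
\Lambda(x)=\int_0^1e^{x^Tg(t)}\lambda_0(t)\,dt
$$
is a Laplace transform. Therefore $\partial^2\log\Lambda(x)/\partial x_j^2$ is the variance of $g_j(t)$ when $t$ has density proportional to the integrand. Variation in time, however rapid, produces curvature in $x_j$. Three covariate values reveal this curvature, and two do not. We construct weights on the risk sets that measure it in the presence of $p-1$ arbitrary nuisance functions.

Several ingredients have precedents.

- The second term of (2) is the multichannel detection rate of Ingster and Lepski [14]. See Butucea and Stepanova [4] and Kotekal and Gao [18] for selection and detection in Gaussian white noise.
- Detecting heterogeneity through second derivatives underlies information matrix tests; see Chesher [6] and, for the Cox model, Lin and Wei [19].
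- Fourth-root rates occur for Markov switching parameters [5] and for rough signals in Gaussian regression [2].
- Our weights combine Aalen's regression on risk sets [1] with balancing by convex programming, as in Javanmard and Montanari [16], Zubizarreta [26], and Hirshberg and Wager [11].
- Sparse parities have been used to prove hardness for graphical models; see Klivans and Meka [17].

We know of no earlier result that identifies the structure of (1) uniformly over measurable coefficients.

Section 2 gives the procedure and Section 3 the minimax results. Section 4 treats data without event times, and Section 5 treats running time. Proofs are in Section 6, and Section 7 concludes. Three technical lemmas are proved in the Appendix.

For vectors, $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ are the Euclidean, $\ell_1$ and maximum norms, and $x_{-j}$ omits coordinate $j$. The norm and inner product of $L_2[0,1]$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. A monomial $x^\nu$ has degree $|\nu|$. We put
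$$
\ell=\log p,\qquad \delta=(\ell/n)^{1/2}.
$$
Positive constants $c,C$ may change between occurrences. They depend only on the bound $K$ below and on any smoothness exponent in the statement concerned.

## 2. Balancing procedure

As in [12], write $g_j=g_{cj}+g_{nj}$ with $g_{cj}=\int_0^1g_j$. We wish to recover
$$
\mathcal S=\{j:\|g_j\|>0\}\quad\text{and}\quad\mathcal S_n=\{j:\|g_{nj}\|>0\}.
$$
The non-zero constant effects are those in $\mathcal S\setminus\mathcal S_n$.

Fix a known integer $K\ge20$. Throughout, $p\ge n^{1/K}$, $\ell=n^{o(1)}$, and $n$ is sufficiently large.

**Assumption G:** $g$ is Borel measurable and $|g(t)|_1\le K$ for every $t$.

**Assumption M:** $|X(t)|_\infty\le1$ and $K^{-1}\le\lambda_0(t)\le K$ for every $t$.

There is no restriction on the size of $\mathcal S$. For $\alpha>0$ and $m=\lceil\alpha\rceil-1$, let $\mathcal H^\alpha$ consist of the functions with
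$$
|f^{(m)}(t)-f^{(m)}(u)|\le K|t-u|^{\alpha-m}.
$$
Membership of $\mathcal H^0$ imposes no restriction.

For $r=1,2$, define
$$
\sigma_{rj}^2(t,z)=\min_\pi E\{\pi(X_j(t))^2\mid Y(t)=1,\ X_{-j}(t)=z\},
$$
where $\pi$ runs over the monic polynomials of degree $r$. This vanishes exactly when the conditional law has at most $r$ support points. Set $\eta_1=1/K$ and $\eta_2=\eta$, where $\eta\in[0,1/40]$ is given and may depend on $n$.

**Condition $\mathrm D_r$ for covariate $j$:** $E\{Y(t)\sigma_{rj}^2(t,X_{-j}(t))\}\ge\eta_r$ for every $t$.

Condition $\mathrm D_1$ says that $X_j$ is not determined by the other covariates. It concerns nonlinear as well as linear dependence, so it does not follow from an eigenvalue condition. Both conditions are averages and need no overlap at every $z$. For example, they hold with suitable constants if, on an at-risk event of probability bounded below, $X_j$ has a bounded conditional density or takes each of $-1,0,1$ with conditional probability bounded below.

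Split the data into subsamples $a=0,1,2$ of size $\lfloor n/3\rfloor$, and let $\widehat E_a$ denote the average over subsample $a$. Put
$$
\mathcal G=n^{-1}\mathbb Z\cap[-2K,2K],\qquad \mathcal B=\mathcal G\cap[-K,K],\qquad B=4e^{2K}.
$$
Choose a degree $d$ and a large constant $A=A(K)$.

For each $a\in\{1,2\}$ and each $r,j,t$, consider numbers $u_i$ and $v_{is}$, $s\in\mathcal G$, attached to the subjects in subsample $a$. They must vanish for subjects not at risk and satisfy
$$
|u_i|\le4,\quad \widehat E_au^2\le2\eta_r,\quad 0\le v_{is}\le B,\quad \eta_r/B\le\widehat E_av_s\le B\eta_r, \tag{3}
$$
$$
\Big|\widehat E_a\big[\{ue^{sX_j(t)}-s^rv_s\}X_{-j}(t)^\nu\big]\Big|\le A(1+|\nu|)\eta_r^{1/2}\delta
\qquad(s\in\mathcal G,\ |\nu|\le d). \tag{4}
$$
These constraints are convex. Take the solution of least Euclidean norm, and take $u=0$ if there is no solution. The result is a Borel function of the current risk set and its covariates, so it is predictable. It has to be computed only at failure times. If $n\eta<A\ell$, we omit everything involving $r=2$.

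For $b\in\mathcal B$ and an interval $I$, define
$$
w_i(t;b)=u_i(t)\exp\{-bX_{ij}(t)-X_{i,-j}(t)^T\tilde g_{-j}(t)\},\qquad
U^{(a)}_{rj}(I;b)=\widehat E_a\int_Iw(t;b)\,dN(t).
$$
The pilot $\tilde g$ is zero except in Theorem 4(b). There it is computed from subsample 0 and satisfies $|\tilde g(t)|_1\le K$.

Let $I_1,\dots,I_L$ be the partition of $[0,1]$ into equal intervals. Our two statistics are
$$
V_j=\eta^{-1}\min_{b\in\mathcal B}U^{(1)}_{2j}([0,1];b),\qquad
Q_{jL}=\min_{b\in\mathcal B}L\sum_{l=1}^LU^{(1)}_{1j}(I_l;b)\,U^{(2)}_{1j}(I_l;b).
$$
The first measures curvature in the covariate. The second compares time intervals.

For a large constant $A_1$, let $\widehat{\mathcal S}_n$ consist of those $j$ for which
$$
V_j>A_1\eta^{-1/2}\delta\quad\text{or}\quad Q_{jL}>A_1\sqrt{L\ell}/n\ \text{ for some power of two }L\in[\ell^2,n^2/\ell^3].
$$
Finally, set
$$
\widehat{\mathcal S}=\widehat{\mathcal S}_n\cup\{j:|U^{(1)}_{1j}([0,1];0)|>A_1\delta\}.
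$$

## 3. Minimax thresholds

Put $\varepsilon_d=K^{d+1}/(d+1)!$. The following inequality compares $V_j$ with the size of the non-constant part.

**Proposition 1.** *Suppose that Assumptions G and M hold and $n\eta\ge A\ell$. With probability at least $1-p^{-1}$,*
$$
c\|g_{nj}\|^2-C\Big(\frac{\delta}{\sqrt\eta}+\frac{\varepsilon_d}{\eta}\Big)\le V_j\le C\|g_{nj}\|^2+C\Big(\frac{\delta}{\sqrt\eta}+\frac{\varepsilon_d}{\eta}\Big). \tag{5}
$$
*The upper bound holds for all $j$, and the lower bound for all $j$ satisfying $\mathrm D_2$.*

Let $d_n$ be the least $d$ with $\varepsilon_d\le1/n$. It has order $\log n/\log\log n$.

**Theorem 1.** *Suppose that Assumptions G and M hold, take $d=d_n$, and fix $\alpha\ge0$. With probability at least $1-p^{-1}$, the following hold simultaneously for all $j$.*

*(i) $\widehat{\mathcal S}_n\subset\mathcal S_n$ and $\widehat{\mathcal S}\subset\mathcal S$.*

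*(ii) If $j$ satisfies $\mathrm D_2$ and $\|g_{nj}\|\ge C\{\ell/(n\eta)\}^{1/4}$, then $j\in\widehat{\mathcal S}_n$.*

*(iii) If $j$ satisfies $\mathrm D_1$, $g_j\in\mathcal H^\alpha$ and $\|g_{nj}\|\ge C(\sqrt\ell/n)^{2\alpha/(4\alpha+1)}$, then $j\in\widehat{\mathcal S}_n$.*

*(iv) If $j$ satisfies $\mathrm D_1$, $g_j$ is constant and $|g_{cj}|\ge C\delta$, then $j\in\widehat{\mathcal S}$.*

The procedure does not use $\alpha$. Suppose that every covariate satisfies $\mathrm D_1$ and $\mathrm D_2$ and every $g_j$ is in $\mathcal H^\alpha$. Then the whole structure is recovered when the non-constant effects exceed $C\rho_n$ and the non-zero constant effects exceed $C\delta$. Neither order can be improved.

**Theorem 2.** *Fix $\alpha\ge0$. There is a family of models satisfying Assumptions G and M with the following properties.*

- *The covariates are independent and time-independent, have a known law, and all satisfy $\mathrm D_1$ and $\mathrm D_2$.*
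- *There is no censoring before time 1.*
- *Exactly one $g_j$ is non-zero. It lies in $\mathcal H^\alpha$ and has $\|g_{nj}\|\ge c\rho_n$.*

*For every estimator of $\mathcal S_n$, some member of the family makes the probability of correct recovery at most $p^{-1/4}$. When $\eta=0$, the covariates are uniform on $\{-1,1\}$.*

*The same conclusion holds for $\mathcal S$ over a family with one non-zero coefficient, equal to the constant $c\delta$.*

**Remark 1.** For fixed $\eta>0$ and every $\alpha<1/4$, including $\alpha=0$, the threshold is $(\log p/n)^{1/4}$. For $\eta=\alpha=0$ it has order one, so binary covariates admit no vanishing threshold without smoothness.

**Remark 2.** The coefficient assumptions of [12] imply Assumption G and $g_j\in\mathcal H^2$ for large $K$. Under Assumption M and $\mathrm D_1$, part (iii) then gives $n^{-4/9}(\log p)^{2/9}$, which is below their estimation rate. Only the coefficient being classified has to be smooth.

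**Remark 3.** The lower bound in (5) provides simultaneous upper confidence bounds for $\|g_{nj}\|$. Under $\mathrm D_2$, a small $V_j$ therefore certifies that $g_j$ is nearly constant in $L_2$.

**Remark 4.** Log-linearity in $x_j$ is essential, since $V_j$ would read a convex nonlinear effect as time variation. No method can separate the two without further assumptions. By Lemma 3 below, the hazard $\cosh(\tau x_j)$ is a limit of mixtures of models (1) in which $g_j$ oscillates between $\pm\tau$.

## 4. Data without event times

Suppose that the covariates are time-independent, there is no censoring before time 1, and we observe only $X$ and the survival indicator $Z=1-N(1)$. Then $E(Z\mid X)=e^{-\Lambda(X)}$.

For a polynomial $f=\sum c_\nu x^\nu$, put $\|f\|_*=\sum(1+|\nu|)|c_\nu|$. Let $\widehat\Lambda$ minimize
$$
\widehat E_0\{e^{-f(X)}+Zf(X)\}
$$
over polynomials of degree at most $d_n$ with $\|f\|_*\le K(1+K)e^K$. Define
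$$
R=\widehat\Lambda(X)+1-Ze^{\widehat\Lambda(X)}.
$$
In Section 2, take $d=d_n$, replace $U^{(1)}_{rj}([0,1];b)$ by $\widehat E_1\{w(0;b)R\}$, and omit $Q_{jL}$.

**Theorem 3.** *In this setting, suppose that Assumptions G and M hold and that $\eta>0$ is fixed. Allow constants, including $A_1$, to depend on $\eta$. Then parts (i), (ii) and (iv) of Theorem 1 hold for the modified procedure.*

*Conversely, for estimators based on $(X_i,Z_i)_{i\le n}$, Theorem 2 holds with $\rho_n$ replaced by $(\ell/n)^{1/4}$, for every $\alpha\ge0$.*

Thus, in this setting, recording the failure times does not improve the order of the threshold when $\alpha<1/4$.

## 5. Running time

The system (3)–(4) is a bounded convex program of size $p^{O(d)}$. It can be solved to accuracy $n^{-2}$ in time $p^{O(d)}$. Errors of that size do not affect our bounds, and any deterministic solver preserves predictability. The procedure of Theorem 1 therefore takes time $p^{O(\log n/\log\log n)}$.

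Two further assumptions allow a bounded degree.

**Assumption $\mathrm H_\beta$:** $|g(t)-g(u)|_1\le K|t-u|^\beta$ for all $t,u$, where $0<\beta\le1$. Assumption $\mathrm H_0$ is void.

**Assumption E:** With $\mu(t)=E\{X(t)\mid Y(t)=1\}$, for all $t$, $\theta$ and integers $m\ge2$,
$$
E\big[Y(t)|\theta^T\{X(t)-\mu(t)\}|^2\big]\ge|\theta|^2/K,\qquad
E\big[Y(t)|\theta^T\{X(t)-\mu(t)\}|^m\big]\le(K\sqrt m\,|\theta|)^m.
$$

**Theorem 4.** *Suppose that Assumptions G and M hold.*

*(a) Fix $\eta>0$, allow constants to depend on it, and let $C(\ell/n)^{1/4}\le\rho\le c$. There is a procedure running in time*
$$
p^{O(\log(1/\rho)/\log\log(1/\rho))}
$$
*that, with probability at least $1-p^{-1}$, selects no $j\notin\mathcal S_n$ and selects every $j$ satisfying $\mathrm D_2$ and $\|g_{nj}\|\ge\rho$.*

*(b) Suppose also that Assumptions E and $\mathrm H_\beta$ hold for a known $\beta>0$. Then the conclusions of Theorem 1 are attained in time $p^{O(1/\beta)}$, with constants depending on $\beta$.*

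The coefficient class of [12] satisfies $\mathrm H_1$, so part (b) applies to it under Assumptions M and E.

In the *$k$-sparse noisy parity problem*, one receives $n$ independent pairs $(z,y)$ with $z$ uniform on $\{-1,1\}^{p-1}$. Either $y$ is an independent fair sign, or it equals $\chi_J(z)=\prod_{m\in J}z_m$ reversed independently with probability $1/4$. The set $J$ is unknown and has size $k$. The task is to decide which case holds.

**Theorem 5.** *Let $\beta\in[0,1]$, $\eta=1/40$, and let $k$ be even with $2\le k\le\ell$. Consider the models satisfying Assumptions G, M, E and $\mathrm H_\beta$ in which covariate 1 satisfies $\mathrm D_1$ and $\mathrm D_2$. Suppose that a test running in time $\mathcal T$ distinguishes*
$$
g_1\equiv0\quad\text{from}\quad\|g_{n1}\|\ge(cn^{-3\beta}/k)^{k/2}
$$
*with both error probabilities at most $1/10$ over these models. Then the $k$-sparse noisy parity problem can be decided in time $\mathcal T+p^{O(1)}$, with both error probabilities at most $1/10+O(1/n)$.*

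**Remark 5.** The parity problem is conjectured to need time $p^{\Omega(k)}$ when $k=o(\log p)$. The algorithms of [10, 22] improve only the constant in the exponent. Under this conjecture, both exponents in Theorem 4 have the optimal order.

- For $\beta=0$, take the largest even $k$ with $(c/k)^{k/2}\ge\rho$. It has order $\log(1/\rho)/\log\log(1/\rho)$.
- For small fixed $\beta>0$, take $k=2\lfloor1/(30\beta)\rfloor$. The separation in Theorem 5 is then at least of order $n^{-1/10}$, far above the statistical threshold.

The hard instances have binary nuisance covariates.

## 6. Proofs

We say that an assertion holds *with high probability* (w.h.p.) if its failure probability can be made at most any prescribed negative power of $p$ by enlarging $A$ and the constants in the assertion. Since $n\le p^K$, we may intersect polynomially many such assertions. By Fubini's theorem and Markov's inequality, an assertion holding w.h.p. at each fixed $t$ holds w.h.p. outside a set of times of measure $n^{-2}$.

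We use Lemma 2.1 of van de Geer [23]. A martingale $\mathcal M$ starting at zero, with jumps bounded by $h$, satisfies
$$
P\{\mathcal M_t\ge x\text{ and }\langle\mathcal M\rangle_t\le v^2\text{ for some }t\}\le\exp[-x^2/\{2(hx+v^2)\}].
$$
Our intensities are bounded and there are no simultaneous failures. Hence, for predictable $H_i$ with $|H_i|\le h$ and $\int_0^1\widehat E_aH^2dt\le v^2$,
$$
\sup_t\Big|\widehat E_a\int_0^tH\,dM\Big|\le C(v\delta+h\delta^2)\quad\text{w.h.p.} \tag{6}
$$
This also holds conditionally on the other subsamples.

In the next two lemmas, $n\eta_r\ge A\ell$.

**Lemma 1.** *If $j$ satisfies $\mathrm D_r$, then (3)–(4) is feasible w.h.p. at each fixed $t$, uniformly in $d$.*

**Lemma 2.** *Suppose that (3)–(4) holds at $t$. Let $|\gamma|_1\le K$, $b\in\mathcal B$, $|y|\le2K$ and $\theta=(\gamma-\tilde g(t))_{-j}$. Then*
$$
\widehat E_a\{w(t;b)e^{X(t)^T\gamma}\}=\kappa(\gamma_j-b)^r+\Delta,
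$$
*where $c\eta_r\le\kappa\le C\eta_r$ and*
$$
|\Delta|\le C\eta_r^{1/2}\delta+\frac{C}{(d+1)!}\widehat E_a\{Y(t)|X_{-j}(t)^T\theta-y|^{d+1}\}.
$$

### Proof of Proposition 1

We treat both values of $r$, for later use. Fix $j,b,r$, and put
$$
f=g_j-b,\qquad F_a(t)=\lambda_0(t)\widehat E_a\{w(t;b)e^{X(t)^Tg(t)}\}.
$$
By (1),
$$
U^{(a)}_{rj}(I;b)=\int_IF_a\,dt+\widehat E_a\int_Iw\,dM.
$$
Apply Lemma 2 with $\gamma=g(t)$ and $y=0$ at feasible times. At other times $F_a=0$. We obtain
$$
F_a=\kappa_af^r+\Delta_a,\qquad 0\le\kappa_a\le C\eta_r,\qquad\|\Delta_a\|\le C(\eta_r^{1/2}\delta+\varepsilon_d). \tag{7}
$$
Under $\mathrm D_r$, Lemma 1 shows that the infeasible times have measure at most $n^{-2}$ w.h.p. Setting $\kappa_a=c\eta_r$ at those times changes $\|\Delta_a\|$ by at most $C/n$. We may therefore assume in (7) that
$$
\kappa_a\ge c\eta_r\ \text{ on }[0,1]\quad\text{if $j$ satisfies }\mathrm D_r. \tag{8}
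$$

By (3), $|w_i|\le C$ and $\widehat E_aw^2\le C\eta_r$. Since $\delta^2\le\eta_r$, (6) gives, w.h.p. for all $j,b$,
$$
\Big|U^{(a)}_{rj}([0,1];b)-\int_0^1\kappa_af^r\,dt\Big|\le C(\eta_r^{1/2}\delta+\varepsilon_d). \tag{9}
$$
Now take $r=2$. We have $\|f\|^2=\|g_{nj}\|^2+(g_{cj}-b)^2$, and some $b\in\mathcal B$ is within $1/n$ of $g_{cj}$. This proves (5). ∎

### Proof of Theorem 1

Here $\varepsilon_d\le1/n\le\eta_r^{1/2}\delta$ whenever order $r$ is used. By (5), $V_j$ selects no constant coefficient and (ii) holds. If $n\eta<A\ell$, then (ii) is vacuous for large $C$, because $\|g_{nj}\|\le K$. Taking $r=1$ and $b=0$ in (8) and (9) proves (iv). It also shows that the last selection rule in Section 2 selects no zero coefficient. It remains to study $Q_{jL}$.

Fix $j,b,L$ and take $r=1$. Let $\Pi$ average a function over each $I_l$. Set $m_{al}=\widehat E_a\int_{I_l}w\,dM$, and let $W_a$ equal $Lm_{al}$ on $I_l$. The quantity minimized in $Q_{jL}$ is
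$$
Q(b)=\langle\Pi F_1+W_1,\ \Pi F_2+W_2\rangle.
$$

**The noise terms.** Let $m(t)$ be the martingale $\widehat E_1\int w\,dM$, restarted from zero at the beginning of each interval. By (6), w.h.p.,
$$
\sup_t|m(t)|\le h_L:=C(\delta L^{-1/2}+\delta^2).
$$
Integration by parts expresses $\sum_lm_{1l}^2$ as the sum of the squared jumps at failure times plus $2\widehat E_1\int m(t-)w\,dM$. The sum of squared jumps is at most $C/n$. To bound the integral, truncate $m(t-)$ at $\pm h_L$ and apply (6). Since $L\ge\ell^2$ and $\ell^3\le n$, this gives
$$
\sum_lm_{1l}^2\le C/n+Ch_L\delta\le C/n.
$$
Thus $\|W_1\|^2\le CL/n$ and $\sup|W_1|\le Lh_L$.

For a step function $H$ on the partition, $\langle H,W_a\rangle=\widehat E_a\int Hw\,dM$. Conditioning on the other subsamples and applying (6), we find
$$
|\langle W_1,W_2\rangle|\le C(\delta\sqrt{L/n}+L^{1/2}\delta^3+L\delta^4)\le C\sqrt{L\ell}/n.
$$
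The last step uses $L\le n^2/\ell^3$. The functions $F_a$ are bounded and $\|F_a\|\le C(\|f\|+\delta)$, so the same argument bounds each mixed term by $C(\delta\|f\|+\delta^2)$. Hence, w.h.p. for all $j,b,L$,
$$
|Q(b)-\langle\Pi F_1,\Pi F_2\rangle|\le C(\delta\|f\|+\sqrt{L\ell}/n). \tag{10}
$$

If $g_j$ is constant, choose $b$ with $\|f\|\le1/n$. Then (7) and (10) give $Q_{jL}\le C\sqrt{L\ell}/n$. This completes (i).

**The signal term.** Suppose that $\mathrm D_1$ holds. By (7),
$$
\|\Pi F_a-(\Pi\kappa_a)(\Pi f)\|\le C(\|f-\Pi f\|+\delta).
$$
Also $c\le\Pi\kappa_a\le C$ by (8). Expand the inner product, use $\|\Pi f\|^2=\|f\|^2-\|f-\Pi f\|^2$, and absorb the cross terms. With (10) this yields
$$
Q(b)\ge c\|f\|^2-C\|f-\Pi f\|^2-C\sqrt{L\ell}/n. \tag{11}
$$

Part (iii) is vacuous for $\alpha=0$, so let $\alpha>0$. Let $D$ be a fixed power of two. Approximate $f$ by its Taylor polynomials on $L/D$ equal intervals, and call the result $f_0$. Then $\|f-f_0\|\le K(D/L)^\alpha$. Equivalence of norms on polynomials of bounded degree gives $\|f_0'\|\le C(L/D)\|f_0\|$, where the derivative is taken piecewise. The Poincaré inequality on each $I_l$ now gives
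$$
\|f-\Pi f\|\le C\|f\|/D+C(D/L)^\alpha.
$$
Choose $D$ large enough to absorb the first term into (11). Since $\|f\|\ge\|g_{nj}\|$ for every $b$,
$$
Q_{jL}\ge c\|g_{nj}\|^2-C(L^{-2\alpha}+\sqrt{L\ell}/n).
$$
A power of two of order $(n^2/\ell)^{1/(4\alpha+1)}$ lies in the permitted range, because $\ell=n^{o(1)}$. This choice of $L$ proves (iii). ∎

### Proof of Theorem 2

We begin with a general bound. Suppose that laws $\bar P_1,\dots,\bar P_p$ satisfy
$$
E_*(d\bar P_j/dP_*)^2\le p^{1/2} \tag{12}
$$
for some law $P_*$. For disjoint events $\mathcal A_j$, two applications of the Cauchy–Schwarz inequality give
$$
p^{-1}\sum_j\bar P_j(\mathcal A_j)\le p^{-3/4}\sum_jP_*(\mathcal A_j)^{1/2}\le p^{-1/4}.
$$
It therefore suffices to verify (12) for mixtures $\bar P_j$ of admissible models in which only $g_j$ is non-zero.

Let the covariates be independent, equal to $0$ with probability $q=5\eta$ and to each of $\pm1$ with probability $(1-q)/2$. Under $P_*$, let the hazard be $1/(2-t)$. The failure density on $[0,1]$ is then $1/2$.

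Fix a smooth $\psi$ with compact support in $(0,1)$, $\int\psi=0$ and $\sup|\psi|=1$. Put
$$
L=\lceil(n^2/\ell)^{1/(4\alpha+1)}\rceil,\qquad\tau=c_0\rho_n,
$$
where $c_0$ is small. For $\omega\in\{-1,1\}^L$, define
$$
a_\omega(t)=\tau\sum_l\omega_l\psi(Lt-l+1),\qquad\bar a_\omega(t)=\int_0^ta_\omega,
$$
$$
g_j=\operatorname{artanh}a_\omega+\operatorname{artanh}\frac{\bar a_\omega}{2-t},\qquad
\lambda_0=\Big\{\frac{1-a_\omega^2}{(2-t)^2-\bar a_\omega^2}\Big\}^{1/2}.
$$
For $x_j=\pm1$, the hazard is $(1\pm a_\omega)/(2-t\mp\bar a_\omega)$. The failure density is therefore exactly $(1\pm a_\omega)/2$, and the probability of surviving to time 1 is $1/2$. For $x_j=0$, the hazard is $\lambda_0=\{1+O(\tau^2)\}/(2-t)$. It does not depend on $\omega$, since $\bar a_\omega$ vanishes at the ends of every $I_l$.

**Admissibility.** Assumptions G and M hold for small $c_0$, and all survival probabilities exceed $1/3$. The expectations in $\mathrm D_1$ and $\mathrm D_2$ are thus at least $(1-q)/3\ge1/K$ and $q(1-q)/3\ge\eta$.

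For each $m\ge0$ we have $\sup|g_j^{(m)}|\le C_m\tau L^m$. Since $\tau L^\alpha\le Cc_0$, it follows that $g_j\in\mathcal H^\alpha$. Finally, $a_\omega$ has mean zero, so
$$
\|g_{nj}\|\ge\|a_\omega\|-\|g_j-a_\omega\|\ge\tau\|\psi\|-C(\tau^3+\tau/L)\ge c\tau.
$$

**The second moment.** Let $R_\omega$ be the likelihood ratio of one observation. On $\{X_j=0\}$ it is $1+O(\tau^2)$, has conditional mean one, and does not depend on $\omega$. Consequently,
$$
E_*R_\omega R_{\omega'}=1+\frac{(1-q)\tau^2\|\psi\|^2}{2L}\sum_l\omega_l\omega_l'+O(q\tau^4).
$$
Let $\bar P_j$ be the uniform mixture over $\omega$. From $1+x\le e^x$ and $\cosh x\le e^{x^2/2}$,
$$
E_*(d\bar P_j/dP_*)^2\le\exp(Cn\eta\tau^4+Cn^2\tau^4/L)\le\exp(Cc_0^4\ell).
$$
This gives (12).

For the last assertion, take $g_j\equiv c_0\delta$ and $\lambda_0=1/(2-t)$. The likelihood ratio of one observation is $1+O(c_0\delta)$, so the second moment is at most $\exp(Cc_0^2\ell)$. ∎

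### Proof of Theorem 3

Let $\Lambda_d$ be the Taylor polynomial of $\Lambda$ of degree $d=d_n$. Then $\|\Lambda_d\|_*\le K(1+K)e^K$, and $|\Lambda-\Lambda_d|\le C/n$ on $[-1,1]^p$.

There are at most $p^m$ monomials of degree $m$. Hoeffding's inequality and a union bound give, w.h.p. for all $\nu$,
$$
|\widehat E_0\{(Z-e^{-\Lambda(X)})X^\nu\}|+|(\widehat E_0-\widehat E_1)X^\nu|\le C(1+|\nu|)\delta. \tag{13}
$$
Put $f=\widehat\Lambda-\Lambda_d$, so that $\|f\|_*\le C$. The loss defining $\widehat\Lambda$ is strongly convex on bounded intervals. Hence
$$
0\ge\widehat E_0\{(Z-e^{-\Lambda_d})f\}+c\widehat E_0f^2,
$$
and (13) gives $\widehat E_0f^2\le C\delta$. Since $\|f^2\|_*\le\|f\|_*^2$, a second use of (13) gives $\widehat E_1(\widehat\Lambda-\Lambda)^2\le C\delta$.

Condition on subsample 0 and on the covariates of subsample 1. The weights are then fixed and bounded, and the $R_i$ are independent and bounded. Their conditional means are
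$$
\widehat\Lambda+1-e^{\widehat\Lambda-\Lambda}=\Lambda+O\{(\widehat\Lambda-\Lambda)^2\},
$$
evaluated at $X_i$. Hoeffding's inequality yields, w.h.p. for all $j,b,r$,
$$
\widehat E_1\{w(0;b)R\}=\int_0^1\widehat E_1\{w(0;b)e^{X^Tg(t)}\}\lambda_0(t)\,dt+O(\delta).
$$
Apply Lemmas 1 and 2 to the risk set at time zero, with $\gamma=g(t)$. This gives (8) and (9) for the modified statistics, and parts (i), (ii) and (iv) follow as before.

For the converse, use the design in the proof of Theorem 2, with $\lambda_0=1$, $g_j=\tau\psi$ and $\tau=c_0(\ell/n)^{1/4}$. This model is admissible for each fixed $\alpha$. Since $\int\psi=0$, we have $\Lambda(x)=1+O(\tau^2)$. The likelihood ratio of $(X,Z)$ relative to $g=0$ is therefore $1+O(\tau^2)$. Its second moment for $n$ observations is at most $\exp(Cn\tau^4)$, which proves (12). The lower bound for constant coefficients is inherited from Theorem 2. ∎

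### Proof of Theorem 4

For (a), take the least $d$ with $\varepsilon_d\le c_1\rho^2$, and select $j$ when $V_j>c_2\rho^2$. Proposition 1 gives the claim for suitable $c_1,c_2$. By Stirling's formula, $d=O\{\log(1/\rho)/\log\log(1/\rho)\}$.

For (b), divide $[0,1]$ into equal intervals of length $h\asymp\delta^{1/2}$. Put $S(t,\gamma)=\widehat E_0\{Y(t)e^{X(t)^T\gamma}\}$. On each interval $I$, let $\tilde g$ be a minimizer $\hat\gamma$ of
$$
l_I(\gamma)=-\widehat E_0\int_I\{X(t)^T\gamma-\log S(t,\gamma)\}\,dN(t)
$$
over $|\gamma|_1\le K$. Let $\gamma^*$ be the value of $g$ at a point of $I$.

**The gradient.** Write $\bar X(t,\gamma)=\nabla_\gamma\log S(t,\gamma)$. The compensator of $-\nabla l_I(\gamma^*)$ is
$$
\int_I\{\bar X(t,g(t))-\bar X(t,\gamma^*)\}S(t,g(t))\lambda_0(t)\,dt.
$$
Each coordinate of $\bar X$ is 1-Lipschitz in $\gamma$ for the $\ell_1$ norm. Thus $\mathrm H_\beta$ and (6) give $|\nabla l_I(\gamma^*)|_\infty\le C(\delta+h^{1+\beta})$ w.h.p.

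**The Hessian.** Writing a weighted variance as a sum over pairs shows that, for $|\gamma|_1\le K$,
$$
\nabla^2l_I(\gamma)\succeq e^{-4K}\int_IG\,d(\widehat E_0N),\qquad
G=\widehat E_0Y\,\widehat E_0(YXX^T)-\widehat E_0(YX)\,\widehat E_0(YX)^T.
$$
The matrix $G$ is predictable and non-negative definite, with bounded entries. Assumption E implies $EY(t)\ge1/K$. Entrywise Hoeffding bounds therefore give, w.h.p. outside times of measure $n^{-2}$,
$$
S(t,g(t))\ge c,\qquad\theta^TG(t)\theta\ge c|\theta|^2-C\delta|\theta|_1^2\quad\text{for all }\theta.
$$
Applying (6) to each entry of the integral, we obtain
$$
\theta^T\nabla^2l_I(\gamma)\theta\ge ch|\theta|^2-C\delta|\theta|_1^2.
$$

Since $l_I(\hat\gamma)\le l_I(\gamma^*)$ and $|\hat\gamma-\gamma^*|_1\le2K$, Taylor's formula gives $|\hat\gamma-\gamma^*|^2\le C(\delta/h+h^\beta)$. Hence, w.h.p.,
$$
\sup_t|\tilde g(t)-g(t)|\le C\delta^{\beta/4}.
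$$

**The remainder.** Take $d=\lceil8/\beta\rceil$ and condition on subsample 0. Apply Lemma 2 with $\gamma=g(t)$ and $y=\theta^T\mu_{-j}(t)$. By Assumption E, the expectation of the remainder term is at most $C|\theta|^{d+1}\le C\delta^2$. Its summands are bounded and non-negative. Bernstein's inequality therefore bounds it by $C\delta^2$ w.h.p., outside times of measure $n^{-2}$.

Thus (7) and (8) hold with $\delta^2\le\eta_r^{1/2}\delta$ in place of $\varepsilon_d$. The proofs of Proposition 1 and Theorem 1 then apply unchanged. All the convex programs have size $p^{O(1/\beta)}$. ∎

### Proof of Theorem 5

We use a lemma on rapid oscillation.

**Lemma 3.** *Let the covariates be time-independent, with censoring only at time 1. Suppose that the hazard on $I_l$ is $h(t,x,\omega_l)\le2$. Here $\omega_1,\dots,\omega_L$ are independent of each other and of the covariates, and are shared by all subjects. For $L\ge n$, the law of the sample is within total variation distance $Cn^2/L$ of the i.i.d. law with hazard $Eh(t,x,\omega_l)$ on $I_l$.*

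Take $L=n^3$ and $\zeta=c_0L^{-\beta}/k$, with $c_0$ small. Define
$$
\varphi(t)=\min\{1,4L\operatorname{dist}(t,L^{-1}\mathbb Z)\},\qquad
\xi(t)=\tanh^k\{\zeta\varphi(t)\},\qquad\Xi(t)=\int_0^t\xi.
$$
For $\chi=\pm1$, let $P_\chi$ be the following law of $X_1$ and the outcome. The covariate equals $0$ with probability $(1-\chi/4)/2$ and is otherwise a fair sign. Independently, failure occurs with hazard $1+\chi\xi(t)$.

For small $c_0$, the density ratio of $P_1$ and $P_{-1}$ lies in $[1/3,3]$. Thus $\tilde P_y=(3P_y-P_{-y})/2$ is a probability law for $y=\pm1$. Given a pair $(z,y)$, set $X_{-1}=z$ and draw $X_1$ and the outcome from $\tilde P_y$. These explicit laws can be sampled in polynomial time to total variation accuracy $n^{-2}$. They satisfy
$$
\tfrac34\tilde P_\chi+\tfrac14\tilde P_{-\chi}=P_\chi,\qquad
\tilde P_1+\tilde P_{-1}=P_1+P_{-1}.
$$

**A planted parity.** Given $z$, the generated law is $P_{\chi_J(z)}$. On $I_l$, set $g_m=\omega_{lm}\zeta\varphi$ for the coordinates of $z$ in $J$. The vectors $\omega_l$ are independent and uniform among sign vectors with product one. Set all other coefficients, including $g_1$, to zero, and take $\lambda_0=\cosh^{-k}(\zeta\varphi)$. The average hazard is
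$$
E\prod_{m\in J}\{1+z_m\omega_{lm}\tanh(\zeta\varphi)\}=1+\chi_J(z)\xi.
$$
By Lemma 3, the generated sample is within $O(1/n)$ of a mixture of models with $g_1\equiv0$.

**Independent labels.** The generated law is now $(P_1+P_{-1})/2$, independently of $z$. Put $\kappa_0=\operatorname{artanh}(1/4)$. By Bayes' formula, the hazards given $X_1=\pm1$ and given $X_1=0$ are
$$
h_1=1+\xi\tanh(\kappa_0-\Xi),\qquad h_0=1-\xi\tanh(\kappa_0+\Xi).
$$
Define
$$
\Gamma=2\operatorname{arsinh}\left[\sqrt\xi\,\Big\{\frac{\tanh(\kappa_0-\Xi)+\tanh(\kappa_0+\Xi)}{2h_0}\Big\}^{1/2}\right],
$$
so that $\cosh\Gamma=h_1/h_0$. Take $\lambda_0=h_0$ and $g_1=\omega_l\Gamma$ on $I_l$, with independent fair signs $\omega_l$. Set the other coefficients to zero. The average hazard is $h_0\cosh(x_1\Gamma)$, which is the required one. Lemma 3 again gives distance $O(1/n)$.

Since $\varphi=1$ on half of each interval, $\|\Gamma\|\ge c(\zeta/2)^{k/2}$. Also $E(\int g_1)^2\le\|\Gamma\|^2/L$. Hence, with probability at least $1-4/L$,
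$$
\|g_{n1}\|\ge\|\Gamma\|/2\ge(cn^{-3\beta}/k)^{k/2}.
$$

**Admissibility.** In both constructions, $|g(t)|_1\le Ck\zeta$, and $g$ is Lipschitz in the $\ell_1$ norm with constant $Ck\zeta L$. Assumptions G, M and $\mathrm H_\beta$ follow for small $c_0$.

The hazards are at most 2, so all survival probabilities are at least $e^{-2}$. Given $z$, the covariate $X_1$ is symmetric and vanishes with probability in $[3/8,5/8]$. The expectations in $\mathrm D_1$ and $\mathrm D_2$ are therefore at least $3e^{-2}/8>1/20$ and $15e^{-2}/64>1/40$.

Finally, $X$ has mean zero and covariance $\operatorname{diag}(1/2,1,\dots,1)$. This gives the lower bound in Assumption E, and also $|\theta^T\mu(t)|\le e|\theta|$. Khintchine's inequality gives $(E|\theta^TX|^m)^{1/m}\le2\sqrt m\,|\theta|$, and the upper bound follows.

Applying the assumed test to the generated sample therefore decides the parity problem. ∎

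## 7. Concluding remarks

Under our boundedness assumptions, smoothness is not needed to identify the structure of a time-varying Cox model, provided that the covariates are not nearly two-valued given one another. Below Hölder order $1/4$ and for fixed $\eta>0$, it does not even change the order of the threshold. Its benefit in that range is computational.

The tuning constants in our proofs are conservative, and we have not studied numerical performance. We leave open the exact constant in (2), and whether the fourth-root threshold can be attained in polynomial time when all covariates are independent and satisfy $\mathrm D_2$.

## Appendix. Proofs of technical lemmas

**Proof of Lemma 1.** Suppress $t$ and $j$ in the conditional quantities. Let $\mu_z$ be the conditional law used to define $\sigma_r^2(z)$.

If $\sigma_r^2(z)>0$, the minimizing polynomial $\pi_z$ is orthogonal under $\mu_z$ to all polynomials of lower degree. It has $r$ distinct zeros in $[-1,1]$ by Theorem 3.3.1 of Szegő [21], so $|\pi_z|\le4$ on that interval. Its coefficients are rational functions of conditional moments and hence are measurable in $z$. If $\sigma_r^2(z)=0$, put $\pi_z=0$.

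Interpolate $e^{sx}$ at the zeros of $\pi_z$. The remainder is $\pi_z(x)s^re^{sx'}/r!$ for some $x'\in[-1,1]$ depending on $x$. Orthogonality removes the interpolating polynomial, so
$$
\int\pi_z(x)e^{sx}\,d\mu_z(x)=s^r\kappa_s(z),\qquad
\tfrac12e^{-2K}\sigma_r^2(z)\le\kappa_s(z)\le e^{2K}\sigma_r^2(z).
$$
At $s=0$ we take $\kappa_0=\sigma_r^2/r!$. Note that $\sigma_r^2\le1$.

Let $D=E\{Y\sigma_r^2(X_{-j})\}\ge\eta_r$, and consider
$$
u=\frac{\eta_r}{D}\,Y\pi_{X_{-j}}(X_j),\qquad v_s=\frac{\eta_r}{D}\,Y\kappa_s(X_{-j}).
$$
They obey the pointwise bounds in (3). Moreover, $Eu^2\le\eta_r$ and $2\eta_r/B\le Ev_s\le B\eta_r/4$. By Bernstein's inequality, each remaining constraint in (3) fails with probability at most $2e^{-cn\eta_r}\le2p^{-cA}$.

The summands in (4) are bounded, have mean zero, and have variance at most $C\eta_r$. Since $n\eta_r\ge\ell$, a constraint of degree $m$ fails with probability at most $2p^{-cA(1+m)}$. There are at most $Cnp^m$ constraints of that degree. Summing over all $m\ge0$ proves the lemma. ∎

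**Proof of Lemma 2.** Choose $s\in\mathcal G$ within $1/n$ of $\gamma_j-b$. Up to $O(1/n)$, the quantity to be evaluated is $\widehat E_a\{ue^{sX_j}e^{X_{-j}^T\theta}\}$. Consider
$$
f(x)=e^y\sum_{m=0}^d\frac{(x^T\theta-y)^m}{m!}.
$$
Because $|\theta|_1+|y|\le4K$, we have $\|f\|_*\le e^{2K}\sum_m(1+m)(4K)^m/m!\le C$. Hence (4) gives
$$
|\widehat E_a\{(ue^{sX_j}-s^rv_s)f(X_{-j})\}|\le C\eta_r^{1/2}\delta.
$$
The factor $ue^{sX_j}-s^rv_s$ is bounded in absolute value by $CY$, and on the cube
$$
|e^{x^T\theta}-f(x)|\le e^{2K}|x^T\theta-y|^{d+1}/(d+1)!.
$$
Put $\kappa=\widehat E_a\{v_se^{X_{-j}^T\theta}\}$. By (3), $c\eta_r\le\kappa\le C\eta_r$. Replacing $s^r$ by $(\gamma_j-b)^r$ costs another $O(1/n)$, and $1/n\le\eta_r^{1/2}\delta$. ∎

**Proof of Lemma 3.** Condition on the covariates and couple the two samples one interval at a time. The variable $\omega_l$ is independent of the history before $I_l$. Start both models from the same risk set.

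In either model, the probability of at least two failures in $I_l$ is $O(n^2/L^2)$. The density of the outcome that subject $i$ alone fails, at time $t$, is
$$
Eh(t,X_i,\omega_l)\,\{1+O(n/L)\}
$$
in both. Summing over $i$ and integrating over $I_l$ bounds the discrepancy for single failures by $Cn^2/L^2$. The probability of no failure obeys the same bound by subtraction. Adding over the $L$ intervals proves the lemma. ∎
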